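\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Es}{\mathcal{E}_{\rm stat}}
\newcommand{\Ob}{\overline{\Omega}}
\allowdisplaybreaks

\title{Higher Convergence Rates of the Dual Variational Neural Network for the $p$-Laplace Problem}
\author{Claude}
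\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual variational neural network of Hu, Li, Wang, Xu and Zhou approximates the flux of the three-dimensional $p$-Laplace problem by the gradient of one network and the curl of another. For networks of size about $\epsilon^{-3}$, its known $L^q$ error bound, $q=\frac{p}{p-1}$, is of order $\epsilon^{q/4}$ for $q<2$ and $\epsilon^{2/q^2}$ for $q\ge2$. Under fewer assumptions and with fewer samples, we prove the orders $\epsilon^{q/2}$ and $\epsilon^{2/q}$, which are optimal for general trial classes of accuracy $\epsilon$. We then show that, for smooth data, the full network classes do much better. With no regularity assumption on the solution, the order is $\epsilon^{\min\{q,2,6/q\}}$. Under the regularity assumed in the original analysis, it is better than $\epsilon$ for every $p\in(1,\infty)$ and better than $\epsilon^{3/2}$ for every $p<3$. In particular, the exponent no longer vanishes as $p\to1^+$. The proof combines a localized error decomposition, a count of the balls on which the equation degenerates, and a smoothing operator of variable scale that commutes with the curl.
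\end{abstract}

\section{Introduction}
Let $\Omega\subset(-1,1)^3$ be a domain of class $C^{1,1}$, let $1<p<\infty$ and put $q=\frac{p}{p-1}$. Given $f\in L^q(\Omega)$ and $g\in W^{\frac1q,p}(\partial\Omega)$, denote by $u\in W^{1,p}(\Omega)$ the weak solution of
\begin{equation}\label{problem}
-\nabla\cdot(|\nabla u|^{p-2}\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\end{equation}
We are interested in the flux $\bs^*=-|\nabla u|^{p-2}\nabla u$, which is the stress or the current in a medium obeying a power law.

The main obstacle to error estimates for \eqref{problem} is that the energy is quadratic near a nonzero flux but of order $q$ near a vanishing one. Finite element analysis accounts for this through the quasi-norm, or natural distance \cite{BL,DE}; see \cite{Gazca} for its relation to Bregman divergences and duality. For neural solvers, Kaltenbach and Zeinhofer \cite{KZ} proved a C\'ea lemma in this distance for the deep Ritz method with exact integration. The resulting $W^{1,p}$ rate is the approximation rate multiplied by $\min\{\frac p2,\frac2p\}$. Choi, Ko and Kwon \cite{CKK} analyzed a physics-informed loss for \eqref{problem} in dual and fractional norms. For linear problems, fast statistical rates were obtained in \cite{Lu} by the localization method of \cite{BBM}.

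The closest work is that of Hu, Li, Wang, Xu and Zhou \cite{HLWXZ}, who introduced the dual variational neural network (DVNN) to handle extreme values of $p$. Their main result \cite[Theorem 3.6]{HLWXZ} concerns tanh networks of depth $L$ and size about $\epsilon^{-3}$, which approximate $\bs^*$ to accuracy $\epsilon$ under a regularity assumption (Assumption \ref{ass:reg} below). It uses more than $\epsilon^{-72qL}$ interior samples and an additional smallness condition \cite[Assumption 3.1]{HLWXZ}. The resulting $L^q$ bound is no better than $\epsilon^{q/4}$ for $q<2$ and $\epsilon^{2/q^2}$ for $q\geq2$. At $p=1.1$, this is $\epsilon^{2/121}$.

In this work we keep the losses of \cite{HLWXZ} and improve this theorem in two ways. First, under Assumption \ref{ass:reg} alone, Theorem \ref{thm:general} gives the order $\epsilon^{\min\{q/2,2/q\}}$ for the same networks and with fewer samples. If the derivatives of the networks are kept suitably bounded, about $\epsilon^{-6}$ interior and $\epsilon^{-9}$ boundary samples suffice for every $p$. This exponent is the dual counterpart of the one in \cite{KZ}, and it cannot be improved from the knowledge of the approximation accuracy alone.

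Second, our main result, Theorem \ref{thm:main}, goes past this barrier when $\partial\Omega$, $f$ and $g$ are smooth. Networks with about $\epsilon^{-3}$ nonzero parameters then give
\begin{equation}\label{kappa}
\|\bs^*-\widehat\bs\|_{L^q(\Omega)}\le c\,\epsilon^{\kappa},\qquad
\kappa=\begin{cases}\dfrac{3(q-1)}{2q-3}&\text{if $q>3$ and $|\bs^*|\in W^{1,q}(\Omega)$},\\[2mm]
\min\{q,2,6/q\}&\text{otherwise}.\end{cases}
\end{equation}
Assumption \ref{ass:reg} implies $|\bs^*|\in W^{1,q}(\Omega)$, and under it $\kappa>1$ for all $p$. At $p=1.1$, one has $\kappa=30/19$. Smooth data do not make the flux smooth, so \eqref{kappa} does not follow from a higher order approximation theorem. We use instead that the flux is smooth, with scale invariant bounds, on balls where its modulus is nearly constant, and that few of the other balls carry appreciable energy. A network can spend its parameters on those few. Earlier results supporting adaptive approximation of \eqref{problem} include the Besov estimates of \cite{Dahlke,BDW}, which rest on H\"older-type estimates for the gradient.

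Section \ref{sec:alg} recalls the algorithm, and Section \ref{sec:error} contains the analysis. Section \ref{sec:examples} discusses the exponents and sample sizes, and Section \ref{sec:concl} concludes. The network constructions are deferred to the appendix. We write $q_-=\min\{q,2\}$, $q_+=\max\{q,2\}$, $a=|\bs^*|$ and $\Omega(x,r)=\Ob\cap B(x,r)$. A generic constant $c$ may depend on the problem, its solution, the penalty $\lambda$ and the fixed auxiliary exponents. It never depends on $\epsilon$, $\delta$, $\zeta$, the trial classes or the sample sizes. We write $A\simeq A'$ if $c^{-1}A\le A'\le cA$.

\section{Numerical algorithm}\label{sec:alg}

\subsection{Mixed formulation}
The pair $(u,\bs^*)$ satisfies $\nabla u=-|\bs^*|^{q-2}\bs^*$ and $\nabla\cdot\bs^*=f$. Among all fields in $L^q(\Omega)$ with divergence $f$, the flux minimizes
\[
\mathcal J(\bs)=\tfrac1q\|\bs\|_{L^q(\Omega)}^q+\langle\bs\cdot\bn,g\rangle ,
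\]
where $\bn$ is the outer unit normal. Let $\phi^*\in W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$ solve $\Delta\phi^*=f$. Then $\bt^*=\bs^*-\nabla\phi^*$ is solenoidal. For $1<t<\infty$, a solenoidal field in $L^t(\Omega)$ is the curl of a field in $W^{1,t}(\Omega)$ if and only if its net flux through each component of $\partial\Omega$ vanishes \cite[Lemma 4.1]{AS}. This condition is automatic when $\partial\Omega$ is connected.

\subsection{Dual variational neural network}
Let $\cN(L,K,B)$, with $L,K,B\ge1$, be the set of scalar or $\mathbb R^3$-valued tanh networks that have depth at most $L$ and at most $K$ nonzero parameters, all bounded by $B$. The subset $\cN(L,K,B;M)$ is defined by $\|\phi\|_{C^2(\Ob)}\le M$ for scalar networks and by $\|\nabla\times\bp\|_{L^\infty(\Omega)}\le M$ for vector-valued ones. The trial classes $\cN_\phi$ and $\cN_{\bp}$ can be any nonempty subsets of $\cN(L,K,B)$ that are closed in $C^2(\Ob)$.

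Draw $X_1,\dots,X_{N_d}$ in $\Omega$ and $Y_1,\dots,Y_{N_b}$ on $\partial\Omega$ independently and uniformly. With a penalty $\lambda>0$, the tangential gradient $\nabla_t$ and $\bs=\nabla\phi+\nabla\times\bp$, the losses of \cite{HLWXZ} are
\begin{align*}
\widehat L_{\rm p}(\phi)&=\Big(\frac{|\Omega|}{N_d}\sum_{i}|(\Delta\phi-f)(X_i)|^q\Big)^{\frac1q}
+\lambda\Big(\frac{|\partial\Omega|}{N_b}\sum_j(|\phi|^q+|\nabla_t\phi|^q)(Y_j)\Big)^{\frac1q},\\
\widehat L_{\rm s}(\phi,\bp)&=\frac{|\Omega|}{qN_d}\sum_i|\bs(X_i)|^q+\frac{|\partial\Omega|}{N_b}\sum_j(g\,\bs\cdot\bn)(Y_j).
\end{align*}
The DVNN takes a minimizer $\widehat\phi$ of $\widehat L_{\rm p}$ over $\cN_\phi$, then a minimizer $\widehat\bp$ of $\widehat L_{\rm s}(\widehat\phi,\cdot)$ over $\cN_{\bp}$, and returns $\widehat\bs=\nabla\widehat\phi+\nabla\times\widehat\bp$. Our results hold for every choice of minimizers.

\section{Convergence analysis}\label{sec:error}

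\subsection{Error decomposition}
We measure an error $\be$ by the squared natural distance, and we also use the Bregman divergence at $\bs^*$:
\[
\cD(\be)=\int_\Omega(a+|\be|)^{q-2}|\be|^2,\qquad
\cB(\bs)=\int_\Omega\tfrac1q|\bs|^q-\tfrac1q|\bs^*|^q-|\bs^*|^{q-2}\bs^*\cdot(\bs-\bs^*).
\]
The next lemma collects standard facts. Let $V(\xi)=|\xi|^{\frac{q-2}2}\xi$.

\begin{lemma}\label{lem:dist}
For fields in $L^q(\Omega)$,
\begin{gather}
\cB(\bs)\simeq\cD(\bs-\bs^*)\simeq\|V(\bs)-V(\bs^*)\|_{L^2}^2,\qquad \cD(\be+\be')\le c\,\cD(\be)+c\,\cD(\be'),\label{equiv}\\
\|\be\|_{L^q}\le c\big(\cD(\be)^{1/q_+}+\cD(\be)^{1/q}\big),\qquad \cD(\be)\le c\big(\|\be\|_{L^q}^{q_-}+\|\be\|_{L^q}^q\big).\label{convert}
\end{gather}
Moreover, for smooth $\phi,\bp$ and $\bs=\nabla\phi+\nabla\times\bp$, the difference $\mathcal J(\bs)-\cB(\bs)$ does not depend on $\bp$.
\end{lemma}
\begin{proof}
By \cite[Lemma 3]{DE}, for all $\xi,\eta\in\mathbb R^3$,
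\[
(|\xi|^{q-2}\xi-|\eta|^{q-2}\eta)\cdot(\xi-\eta)\simeq|V(\xi)-V(\eta)|^2\simeq(|\eta|+|\xi-\eta|)^{q-2}|\xi-\eta|^2 .
\]
Integration along the segment from $\bs^*$ to $\bs$ gives the equivalences. The function $t\mapsto(a+t)^{q-2}t^2$ is increasing, and grows by a factor of at most $2^{q_+}$ when $t$ is doubled. This proves \eqref{equiv}. For $q\ge2$, H\"older's inequality gives
\[
\|\be\|_{L^q}^q\le\cD(\be)\le\|a+|\be|\|_{L^q}^{q-2}\|\be\|_{L^q}^2,
\]
and for $q<2$ both inequalities are reversed. This implies \eqref{convert}. Finally, Green's formula reads $\langle\bs\cdot\bn,g\rangle=\int_\Omega u\Delta\phi-\int_\Omega|\bs^*|^{q-2}\bs^*\cdot\bs$, which gives the last assertion.
\end{proof}

Thus, whatever the outcome of the first step, the second step minimizes an empirical version of the distance to the \emph{exact} flux. There is no need to pass through a perturbed minimizer, which is where the exponents in \cite{HLWXZ} lose a factor $q_+$.

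For $\zeta\in(0,1)$, put $\Lambda(N)=KL\log(2KBN)+\log\frac2\zeta$, and define
\begin{gather*}
M_1=1+\sup_{\cN_\phi}\|\phi\|_{C^1(\Ob)}+\sup_{\cN_{\bp}}\|\nabla\times\bp\|_{L^\infty},\qquad M_2=M_1+\sup_{\cN_\phi}\|\Delta\phi\|_{L^\infty},\\
\Es=M_2^q\frac{\Lambda(N_d)}{N_d}+M_1^q\frac{\Lambda(N_b)}{N_b}+M_1\|g\|_{L^\infty}\Big(\frac{\Lambda(N_b)}{N_b}\Big)^{\frac12}.
\end{gather*}
Let $P$ denote the mean over $\Omega$ or $\partial\Omega$, and $P_N$ the corresponding empirical mean over $N$ samples.

\begin{lemma}\label{lem:dev}
Let $F$ range over a family of functions indexed by $(\phi,\bp)\in\cN_\phi\times\cN_{\bp}$ and bounded by $H\ge1$. Suppose that $(\phi,\bp)\mapsto F$ is Lipschitz from $C^2(\Ob)$ to the supremum norm, with constant $(2KB)^{cL}$. Then, with probability at least $1-\zeta$, every $F$ satisfies
\[
|P_NF-PF|\le c\big(PF^2\,\Lambda(N)/N\big)^{1/2}+cH\Lambda(N)/N .
\]
\end{lemma}
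\begin{proof}
A neuron whose incoming parameters all vanish can be deleted. Hence we may assume that the hidden layers have width $\lfloor K\rfloor$, and there are at most $(2K)^{cKL}$ choices of depth and sparsity pattern. For each of them, the chain rule and induction over the layers show that the map from the parameters to $C^2(\Ob)$ has Lipschitz constant at most $(2KB)^{cL}$. A grid in parameter space therefore yields a $\frac1N$-net of the family, chosen inside the family, with at most $(2KBN)^{cKL}$ elements. Bernstein's inequality and a union bound give the estimate on the net. Passing to an arbitrary $F$ changes $|P_NF-PF|$ by at most $\frac2N$ and $(PF^2)^{1/2}$ by at most $\frac1N$.
\end{proof}

\begin{theorem}\label{thm:decomp}
Let $f$ and $g$ be bounded, and if $q>3$ let $a\in L^{3(q-2)}(\Omega)$. Fix $\overline\bp\in\cN_{\bp}$. With probability at least $1-\zeta$,
\[
\cD(\widehat\bs-\bs^*)\le c\big(\widehat L_{\rm p}(\widehat\phi)^{q_-}+\widehat L_{\rm p}(\widehat\phi)^{q}+\cD(\nabla\times\overline\bp-\bt^*)+\Es\big).
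\]
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:dev} to six families, each time with $\zeta/6$.

\emph{Step 1. The irrotational component.} For $s\in\{q_-,q\}$, let
\[
Q_s(\phi)=\int_\Omega|\Delta\phi-f|^s+\int_{\partial\Omega}|\phi|^s+|\nabla_t\phi|^s .
\]
The integrands $F$ are nonnegative and bounded by $H=cM_2^q$ and $H=cM_1^q$, respectively. Since $PF^2\le H\,PF$, Lemma \ref{lem:dev} gives $PF\le2P_NF+cH\Lambda(N)/N$. By H\"older's inequality for the sums,
\[
Q_s(\widehat\phi)\le c\,\widehat L_{\rm p}(\widehat\phi)^s+c\,\Es .
\]
On a $C^1$ domain, $\|\nabla v\|_{L^t}\le c\|\Delta v\|_{W^{-1,t}}+c\|v\|_{W^{1-1/t,t}(\partial\Omega)}$ for all $1<t<\infty$ \cite{JK}. We use this for $v=\widehat\phi-\phi^*$ and write $\be=\nabla v$. The choice $t=q$ gives $\|\be\|_{L^q}^q\le cQ_q(\widehat\phi)$, which bounds $\cD(\be)$ if $q\le2$. For $q>2$ we also take $t=3$. The embeddings $L^2(\Omega)\subset W^{-1,3}(\Omega)$ and $H^1(\partial\Omega)\subset W^{2/3,3}(\partial\Omega)$ give $\|\be\|_{L^3}^2\le cQ_2(\widehat\phi)$. Moreover,
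\[
\cD(\be)\le c\|a^{q-2}\|_{L^3}\|\be\|_{L^3}^2+c\|\be\|_{L^q}^q ,
\]
and $a^{q-2}\in L^3$ holds by assumption if $q>3$, and because $3(q-2)\le q$ otherwise. In all cases,
\begin{equation}\label{step1}
\cD(\be)\le c\big(\widehat L_{\rm p}(\widehat\phi)^{q_-}+\widehat L_{\rm p}(\widehat\phi)^q+\Es\big).
\end{equation}

\emph{Step 2. The solenoidal component.} For any $(\phi,\bp)$ in the trial classes, put $\bs=\nabla\phi+\nabla\times\bp$ and $\overline\bs=\nabla\phi+\nabla\times\overline\bp$. The function $F=|\bs|^q-|\overline\bs|^q=|V(\bs)|^2-|V(\overline\bs)|^2$ is bounded by $cM_1^q$, and \eqref{equiv} gives
\[
PF^2\le cM_1^q\|V(\bs)-V(\overline\bs)\|_{L^2}^2\le cM_1^q\big(\cB(\bs)+\cB(\overline\bs)\big).
\]
The boundary integrand $g(\bs-\overline\bs)\cdot\bn$ is bounded by $2M_1\|g\|_{L^\infty}$. By Lemma \ref{lem:dev} and Young's inequality, simultaneously for all $(\phi,\bp)$,
\[
\mathcal J(\bs)-\mathcal J(\overline\bs)\le\widehat L_{\rm s}(\phi,\bp)-\widehat L_{\rm s}(\phi,\overline\bp)+\tfrac12\big(\cB(\bs)+\cB(\overline\bs)\big)+c\,\Es .
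\]
By Lemma \ref{lem:dist}, the left-hand side equals $\cB(\bs)-\cB(\overline\bs)$. Taking $(\phi,\bp)=(\widehat\phi,\widehat\bp)$, we get $\cB(\widehat\bs)\le3\cB(\overline\bs)+c\,\Es$. Since then $\overline\bs-\bs^*=\be+(\nabla\times\overline\bp-\bt^*)$, the theorem follows from \eqref{equiv} and \eqref{step1}.
\end{proof}

The following condition is \cite[Assumption 3.2]{HLWXZ}. It implies $\bs^*\in W^{1,q}(\Omega)$.

\begin{assumption}\label{ass:reg}
The data $f$ and $g$ are bounded, $\phi^*\in W^{3,q}(\Omega)$, and $\bt^*=\nabla\times\bp^*$ for some $\bp^*\in W^{2,q}(\Omega)$.
\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:reg} hold, and let $0<\epsilon<\frac12$. In each of the two cases below, with probability at least $1-2\zeta$,
\[
\|\bs^*-\widehat\bs\|_{L^q(\Omega)}\le c\,\epsilon^{\min\{q/2,\,2/q\}} .
\]
\begin{itemize}
\item[\rm(i)] The trial classes contain $\overline\phi,\overline\bp$ with $\|\overline\phi-\phi^*\|_{W^{2,q}}+\|\nabla\times\overline\bp-\bt^*\|_{L^q}\le\epsilon$, and
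\[
N_d\ge M_2^q\epsilon^{-q}\Lambda(N_d),\qquad N_b\ge\big(M_1^q\epsilon^{-q}+M_1^2\epsilon^{-2q_-}\big)\Lambda(N_b).
\]
\item[\rm(ii)] For some $\mu>0$ and a suitable constant $c_0$ independent of $\epsilon$ and $\zeta$, the trial classes are $\cN(c_0,c_0\epsilon^{-3-\mu},c_0\epsilon^{-c_0};M)$ with $M=c_0\epsilon^{-\max\{3/q-1,0\}}\log\frac2\epsilon$, and
\[
N_d\ge\epsilon^{-6-2\mu}\log\tfrac2\zeta,\qquad N_b\ge\epsilon^{-9-2\mu}\log\tfrac2\zeta .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app}. It bounds $\cD(\nabla\times\overline\bp-\bt^*)$ through \eqref{convert}. In the rest of this section we estimate this term directly.

\subsection{Regularity of the flux}

\begin{assumption}\label{ass:smooth}
The boundary $\partial\Omega$ is of class $C^\infty$, $f\in C^\infty(\Ob)$ and $g\in C^\infty(\partial\Omega)$. The net flux of $\bt^*$ through each component of $\partial\Omega$ vanishes.
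\end{assumption}

The last condition only ensures that $\bt^*$ is a curl. It holds if $\partial\Omega$ is connected, and it follows from Assumption \ref{ass:reg}. Assumption \ref{ass:smooth} is in force for the rest of the section.

We use the $C^{1,\vartheta}$ estimates of Lieberman \cite{Lieb}, in the form given in \cite[Theorems 1.1, 1.2 and Corollary 1.4]{Ant}. They bound the $C^{1,\vartheta}$ norm of a solution on the part of the domain inside a ball, up to the boundary, for some $\vartheta>0$. The bound depends only on bounds, in a larger ball, for the $W^{1,p}$ norm of the solution, the $L^\infty$ norm of the source, and the $C^2$ norms of the boundary and of the Dirichlet datum. The global estimate depends only on the data. It holds uniformly in $\delta\in[0,1]$ for the operator with coefficient $(\delta^2+|\nabla v|^2)^{(p-2)/2}$. In particular, $\bs^*\in C(\Ob)$.

\begin{lemma}\label{lem:scale}
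For each $m\ge1$ there are $r_0,\vartheta\in(0,1)$ and constants $c,c_k$ such that the following holds whenever $x\in\Ob$, $0<r\le r_0$ and $A\ge\max\{r^m,\sup_{\Omega(x,4r)}a\}$.
\begin{itemize}
\item[\rm(i)] $|a(y)-a(y')|\le cA(|y-y'|/r)^\vartheta$ for $y,y'\in\Omega(x,r)$.
\item[\rm(ii)] If $a\ge A/2$ on $\Omega(x,4r)$, then $\bs^*$ is smooth on $\Omega(x,r)$, and $|D^k\bs^*|\le c_kAr^{-k}$ there for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\Omega'=(\Omega-x)/r$, put
\[
U(y)=\frac{u(x+ry)-u(x)}{rA^{q-1}},\qquad F(y)=\frac rA f(x+ry),
\]
where $f$ has been extended smoothly to $\mathbb R^3$. Then $U$ solves the $p$-Laplace equation with source $F$, and $|\nabla U|\le1$ on $\Omega'\cap B_4$, where $B_j=B(0,j)$. For small $r_0$, this set is either $B_4$ or, after a rotation, the part of $B_4$ above the graph of a function $\varphi$ with $|D^k\varphi|\le c_kr$ for $k\ge1$. Hence $|U|\le c$ on $\Omega'\cap B_3$, and $\Omega'\cap B_3$ contains a unit ball $B'$.

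We claim that the rescaled data are bounded in every $C^k$, although $A$ may be much smaller than $r$. For $k\ge m$ we have $|D^kF|\le c_kr^{k+1-m}\le c_k$. Thus $F$ differs from its Taylor polynomial $\Pi$ of degree $k-1$ by a function bounded in $C^k(B_4)$. The equation gives $|\int F\chi|\le\|\nabla\chi\|_{L^1}$ for $\chi\in C_c^\infty(B')$. Therefore $\Pi$ is bounded in $H^{-1}(B')$. All norms on polynomials of degree $k-1$ are equivalent, so $\|F\|_{C^k(B_4)}\le c_k$.

If $\partial\Omega'$ meets $B_2$, consider the Dirichlet datum $G(y')=U(y',\varphi(y'))$ for $|y'|\le4$. It is a rescaling of $g$, so $|D^kG|\le c_kr^{k-1-m(q-1)}\le c_k$ for large $k$. It is bounded on the unit disc, since the graph over this disc lies in $B_3$. The same polynomial argument gives $\|G\|_{C^k}\le c_k$, which proves the claim.

Consequently $U$ is bounded in $C^{1,\vartheta}(\overline{\Omega'}\cap B_{3/2})$. Since $a(x+ry)=A|\nabla U(y)|^{p-1}$, this gives (i) after decreasing $\vartheta$. In case (ii), we have $2^{1-q}\le|\nabla U|\le1$, and $\nabla U$ has a uniform modulus of continuity. The equation is then uniformly elliptic, with coefficients that are smooth functions of $\nabla U$. Difference quotients and the interior and boundary Schauder estimates \cite[Chapters 6 and 8]{GT} bound $U$ in $C^{k+1}(\overline{\Omega'}\cap B_1)$ for every $k$. Scaling back gives (ii).
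\end{proof}

The next estimate is due to Damascelli and Sciunzi \cite{DS} in the interior, and to Montoro, Muglia and Sciunzi \cite{MMS} up to the boundary when $g=0$. We need it for general $g$. The proof uses a boundary identity in the spirit of \cite{CM}. It also uses the following fact \cite[Lemma 1]{CJS} (see also \cite{GG}): if $0\le h\in C^j(I)$ on a compact interval $I$, then $h^{1/j}$ is absolutely continuous and
\begin{equation}\label{cjs}
\|(h^{1/j})'\|_{L^1(I)}\le c(j,I)\|h\|_{C^j(I)}^{1/j}.
\end{equation}

\begin{lemma}\label{lem:weighted}
For every $s>\frac12$, we have $a^s\in H^1(\Omega)$.
\end{lemma}
\begin{proof}
For $0<\delta<1$, let $v$ solve $-\nabla\cdot(b^{p-2}\nabla v)=f$ with $v=g$ on $\partial\Omega$, where $b=(\delta^2+|\nabla v|^2)^{1/2}$. The functions $v$ are smooth on $\Ob$ and uniformly bounded in $C^{1,\vartheta}(\Ob)$. By uniqueness they tend to $u$ in $C^1(\Ob)$ as $\delta\to0$. Put $l=(2s-1)(p-1)>0$ and $k=p+l-3>-2$. Since $|\nabla b^{s(p-1)}|^2\le c\,b^k|D^2v|^2$, it suffices to bound $\int_\Omega b^k|D^2v|^2$ uniformly in $\delta$.

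The fields $S=b^{p-2}\nabla v$ and $Z=b^{l-1}\nabla v$ are uniformly bounded. Their derivatives are $DS=A_1D^2v$ and $DZ=A_2D^2v$, with symmetric matrices $A_1\ge\min\{1,p-1\}b^{p-2}I$ and $A_2\ge\min\{1,l\}b^{l-1}I$. Therefore
\[
c^{-1}b^k|D^2v|^2\le|A_1^{1/2}D^2v\,A_2^{1/2}|^2=\operatorname{tr}(DS\,DZ)=\nabla\cdot\big((Z\cdot\nabla)S\big)+Z\cdot\nabla f .
\]
It remains to bound $\int_{\partial\Omega}\bn\cdot(Z\cdot\nabla)S$. Splitting into normal and tangential parts, we have on $\partial\Omega$
\[
\bn\cdot(Z\cdot\nabla)S=-Z_n\big(f+\nabla_t\cdot S_t+S_n\nabla_t\cdot\bn\big)+Z_t\cdot\nabla_tS_n-S\cdot(Z_t\cdot\nabla_t)\bn .
\]
After an integration by parts on $\partial\Omega$, the integral equals, up to a bounded term,
\[
{\rm I}=\int_{\partial\Omega}S_t\cdot\nabla_tZ_n+Z_t\cdot\nabla_tS_n=\int_{\partial\Omega}\nabla_tg\cdot\big(\nabla_t(b^k\xi)+b^k\nabla_t\xi\big),\qquad\xi=\partial_{\bn}v .
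\]
Put $w=\delta^2+|\nabla_tg|^2$, so that $b^2=w+\xi^2$, and let $G(\xi,w)=\int_0^\xi(w+y^2)^{k/2}\,{\rm d}y$. Then
\[
b^k\nabla_t\xi=\nabla_t\big(G(\xi,w)\big)-\partial_wG\,\nabla_tw,\qquad|\partial_wG|\le\frac{|k|}{2w}|G|,\qquad|\nabla_tg||\nabla_tw|\le2w|\nabla_t^2g| .
\]
Another integration by parts gives $|{\rm I}|\le c\int_{\partial\Omega}|\nabla_t^2g|\,(b^{k+1}+|G|)$. Choose an integer $j>2$ so large that $\theta=1-\frac2j$ satisfies $k+\theta>-1$. Since $b$ is bounded and $w\le b^2$, we have $b^{k+1}\le cw^{-\theta/2}$. Likewise,
\[
|G|\le w^{-\theta/2}\int_0^{|\xi|}(w+y^2)^{(k+\theta)/2}\,{\rm d}y\le cw^{-\theta/2}.
\]
Hence $|{\rm I}|\le c\int_{\partial\Omega}|\nabla^2_tg|\,w^{-\theta/2}$.

Cover $\partial\Omega$ by finitely many coordinate squares. In each of them, $|\nabla_t^2g|\le c|\nabla_tg|+c\sum_{i,i'}|\partial_{i'}\partial_ig|$, and $\partial_{i'}\partial_ig=0$ almost everywhere on $\{\partial_ig=0\}$. So it suffices that $|\partial_{i'}\partial_ig|\,|\partial_ig|^{2/j-1}$ be integrable on $\{\partial_ig\ne0\}$. This follows from \eqref{cjs}, applied to $h=(\partial_ig)^2$ on the coordinate lines.
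\end{proof}

\subsection{Approximation in the natural distance}
We begin with a standard covering of Whitney type.

\begin{lemma}\label{lem:cover}
Let $\rho:\Ob\to(0,1]$ be $1$-Lipschitz. There are points $x_1,\dots,x_n\in\Ob$, with $\rho_i=\rho(x_i)$ and $n\simeq\int_\Omega\rho^{-3}$, such that the balls $B(x_i,\rho_i/20)$ are disjoint. There is a smooth partition of unity $(\chi_i)$ on $\Ob$, of bounded overlap, with $\chi_i\ge0$ supported in $B(x_i,\rho_i/2)$ and $|D^k\chi_i|\le c_k\rho_i^{-k}$. The constants do not depend on $\rho$.
\end{lemma}
\begin{proof}
Take a maximal family of such disjoint balls. For $x\in\Ob$, some $i$ satisfies $20|x-x_i|<\rho(x)+\rho_i\le2\rho_i+|x-x_i|$. So the balls $B(x_i,\rho_i/8)$ cover $\Ob$. On $\Omega(x_i,\rho_i/2)$ we have $\frac23\rho\le\rho_i\le2\rho$. Comparing volumes gives the bounded overlap, and also the value of $n$, since $|\Omega(x,r)|\simeq r^3$ for $r\le1$. Finally, take rescaled bump functions equal to one on $B(x_i,\rho_i/4)$ and divide by their sum.
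\end{proof}

Fix $0<\alpha\le\frac16$. Let $\delta>0$ be sufficiently small, and put $R=\delta^{-\alpha}$. We call a radius $0<r\le R^{-2}$ \emph{admissible} at $x\in\Ob$ if
\begin{equation}\label{admissible}
\inf_{\Omega(x,r)}a\ge\tfrac12\sup_{\Omega(x,r)}a\qquad\text{or}\qquad r^3\sup_{\Omega(x,r)}a^q\le\delta .
\end{equation}
The second alternative is a stopping rule of Birman--Solomyak type \cite{BS}. The first allows us to stop earlier where the equation is nondegenerate. Let $\rho(x)$ be the supremum of the admissible radii at $x$. Both alternatives pass to smaller balls contained in $B(x,r)$, so $\rho$ is $1$-Lipschitz. Since $a$ is bounded, $c^{-1}\delta^{1/3}\le\rho\le R^{-2}$.

With $\kappa$ from \eqref{kappa}, define
\[
\beta=q_+\kappa,\qquad\gamma=\frac3{3+\beta}.
\]
Thus $\gamma=\frac3{2q+3}$ for $q\le3$. For $q>3$, we have $\gamma=\frac{2q-3}{q^2+q-3}$ if $a\in W^{1,q}(\Omega)$, and $\gamma=\frac13$ otherwise.

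\begin{proposition}\label{prop:count}
There holds $\int_\Omega\rho^{-3}\le cR^{q+7}\delta^{-\gamma}$.
\end{proposition}
\begin{proof}
We count the points $x_i$ of Lemma \ref{lem:cover}. At most $cR^6$ of them have $\rho_i>\frac12R^{-2}$. For dyadic $h\le1$, let $n_h$ be the number of the remaining points with $\frac h2<\rho_i\le h$. By disjointness, $n_h\le ch^{-3}$. Only scales $h\ge c^{-1}\delta^{1/3}$ occur, and their number is at most $c\log\frac1\delta\le cR$.

\emph{Step 1. A doubling radius.} Fix one of these points, and let $S(r)=\sup_{\Omega(x_i,r)}a$. Both alternatives in \eqref{admissible} fail at the radius $2\rho_i$. Hence, for all $r\ge2\rho_i$,
\begin{equation}\label{bad}
\inf_{\Omega(x_i,r)}a<\tfrac12S(r),\qquad S(r)>\big(\delta(2\rho_i)^{-3}\big)^{1/q}\ge\delta .
\end{equation}
Let $J=\lfloor\log_8R\rfloor$. Since $S(2\cdot8^J\rho_i)\le c\delta^{-1}S(2\rho_i)$, some $r=2\cdot8^j\rho_i$ with $0\le j<J$ satisfies
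\[
S(8r)\le(c/\delta)^{1/J}S(r)\le cS(r).
\]
Moreover $h\le r$, and $2r\le R\rho_i\le\delta^\alpha$.

\emph{Step 2. A lower bound on each ball.} We apply Lemma \ref{lem:scale}(i) with radius $2r$, $A=S(8r)$ and $m=1/\alpha$. Together with \eqref{bad}, it shows that each of the sets $\{a\ge0.8\,S(r)\}$ and $\{a\le0.6\,S(r)\}$ occupies a volume at least $c^{-1}r^3$ in $\Omega(x_i,2r)$. Suppose that $a^s\in W^{1,t}(\Omega)$, and let $w\in W^{1,t}(\mathbb R^3)$ be an extension of $a^s$. Poincar\'e's inequality on $B(x_i,2r)$ gives
\[
\int_{B(x_i,Rh)}|\nabla w|^t\ge c^{-1}S(r)^{st}r^{3-t}\ge c^{-1}R^{-t}(\delta h^{-3})^{st/q}h^{3-t}.
\]
For fixed $h$, the balls $B(x_i,Rh)$ overlap at most $cR^3$ times. Summation over $i$ yields
\begin{equation}\label{count}
n_h\le cR^{3+t}(h^3/\delta)^{st/q}h^{t-3}.
\end{equation}

\emph{Step 3. The worst scale.} By Lemma \ref{lem:weighted} we may take $t=2$ and $s=\frac{1+\alpha}2$. Since $(h^3/\delta)^{\alpha/q}\le R$,
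\begin{equation}\label{count2}
n_h\le cR^6\delta^{-1/q}h^{3/q-1}.
\end{equation}
If $q\le3$, we use \eqref{count2} for $h\le\delta^{1/(2q+3)}$, and $n_h\le ch^{-3}$ for larger $h$. Both give $n_h\le cR^6\delta^{-3/(2q+3)}$. If $q>3$, then \eqref{count2} and $h\ge c^{-1}\delta^{1/3}$ give $n_h\le cR^6\delta^{-1/3}$. If $q>3$ and $a\in W^{1,q}(\Omega)$, then \eqref{count} with $(s,t)=(1,q)$ also gives $n_h\le cR^{3+q}h^q/\delta$. We use this for $h\le\delta^{(q-1)/(q^2+q-3)}$, and \eqref{count2} for larger $h$. In every case $n_h\le cR^{q+6}\delta^{-\gamma}$, and it remains to sum over $h$.
\end{proof}

Next we smooth the vector potential at the scale $\rho/R$. The potential depends nonlocally on the flux, so we need an operator whose action on the curl is local. Averaged pull-backs have this property, as is known from finite element exterior calculus \cite{CW,EG}. We combine them with extrapolation to reach an arbitrarily high order.

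\begin{proposition}\label{prop:smooth}
There is $\bp_\delta\in C^\infty(\Ob)$ with $|D^i\bp_\delta|\le c_i(\rho/R)^{-i}$ for all $i\ge0$, with $\|\nabla\times\bp_\delta\|_{L^\infty}\le c$, and with
\[
\cD(\nabla\times\bp_\delta-\bt^*)\le c\,\delta\int_\Omega\rho^{-3}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1. Construction.} Since $\bt^*$ is bounded, $\bt^*=\nabla\times\bp^*$ with $\bp^*\in W^{1,4}(\Omega)\subset C(\Ob)$. The function $\ell=R^{-1}\sum_i\rho_i\chi_i$ satisfies $\frac23\rho\le R\ell\le2\rho$ and $|D^i\ell|\le c_i\ell^{1-i}$. Let $\bnu$ be a smooth field with $|\bnu|\le1$ that equals the gradient of $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. Fix an integer $k\ge2+1/\alpha$, and put
\[
\Phi_{t,z}(x)=x+t\,\ell(x)(\bnu(x)+z),\qquad0\le t\le k,\quad|z|\le\tfrac12 .
\]
Near the boundary, the direction $\bnu+z$ points uniformly inward. Hence $\Phi_{t,z}(x)\in\Omega(x,\rho(x)/8)$ for small $\delta$. Take $\omega\in C_c^\infty(B(0,\frac12))$ with $\omega\ge0$ and $\int\omega=1$, and put $d_j=(-1)^{j+1}\binom kj$. Define
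\[
\bp_\delta=\sum_{j=1}^kd_j\int\omega(z)\,D\Phi_{j,z}^{\top}\,\bp^*\circ\Phi_{j,z}\,{\rm d}z,\qquad
T\bv=\sum_{j=1}^kd_j\int\omega(z)\operatorname{adj}(D\Phi_{j,z})\,\bv\circ\Phi_{j,z}\,{\rm d}z,
\]
where $\operatorname{adj}$ is the adjugate matrix. Smooth fields satisfy $\nabla\times(D\Phi^\top\bp\circ\Phi)=\operatorname{adj}(D\Phi)(\nabla\times\bp)\circ\Phi$. By density, $\nabla\times\bp_\delta=T\bt^*$, which is uniformly bounded.

In the $j$th term of $\bp_\delta(x)$, substitute $z=\frac{y-x}{j\ell(x)}-\bnu(x)$. This writes it as an integral of $\bp^*(y)$ against a smooth kernel supported in $|y-x|\le c\ell(x)$. The $x$-derivatives of order $i$ of the kernel are bounded by $c_i\ell(x)^{-3-i}$. This gives the bounds on $D^i\bp_\delta$.

\emph{Step 2. The error.} For fixed $x$ and $z$, let $H(t)=\operatorname{adj}(D\Phi_{t,z}(x))\,\bv(\Phi_{t,z}(x))$. Then $(\bv-T\bv)(x)$ is the $\omega$-average of the $k$th difference $\sum_{j=0}^k(-1)^j\binom kjH(j)$, which is bounded by $\sup|H^{(k)}|$. The adjugate is a quadratic polynomial in $t$ with bounded coefficients. So, if $\bv$ is smooth on $\Omega(x,\rho(x)/8)$,
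\begin{equation}\label{order}
|(\bv-T\bv)(x)|\le c\sum_{i=k-2}^k\ell(x)^i\sup_{\Omega(x,\rho(x)/8)}|D^i\bv| .
\end{equation}
Since $\phi^*\in C^\infty(\Ob)$, this gives $|\nabla\phi^*-T\nabla\phi^*|\le cR^{2-k}\le c\delta$.

Now let $\be=\bs^*-T\bs^*$ and $x\in\Omega$. The radius $\rho(x)/2$ is admissible at $x$. If the second alternative in \eqref{admissible} holds, then $a(x)+|\be(x)|\le c(\delta\rho(x)^{-3})^{1/q}$. The integrand of $\cD(\be)$ at $x$ is then at most $c\delta\rho(x)^{-3}$. Otherwise the first alternative holds, and $A=\sup_{\Omega(x,\rho(x)/2)}a$ satisfies $A\ge\delta\ge\rho(x)^{1/\alpha}$. Lemma \ref{lem:scale}(ii) with $r=\rho(x)/8$, together with \eqref{order}, gives $|\be(x)|\le cR^{2-k}\le c\delta$.

Finally, an error of size at most $c\delta$ contributes at most $c\delta\le c\delta\rho^{-3}$ to the integrand of $\cD$. Since $\bt^*=\bs^*-\nabla\phi^*$, the assertion follows from \eqref{equiv}.
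\end{proof}

A network can reproduce $\bp_\delta$ with essentially $\int_\Omega\rho^{-3}$ parameters. This leads to the main result, whose proof is completed in Appendix \ref{app}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:smooth} hold, let $\kappa$ be given by \eqref{kappa}, and let $\beta=q_+\kappa$. For every $\mu>0$ there is $c_0$ with the following property. Let $\epsilon$ be sufficiently small, and let the trial classes be $\cN(c_0,c_0\epsilon^{-3-\mu},c_0\epsilon^{-c_0};M)$ with any $M\in[c_0,\infty]$. If $\Es\le\epsilon^\beta$, then with probability at least $1-\zeta$,
\[
\cD(\widehat\bs-\bs^*)\le c\,\epsilon^\beta\qquad\text{and}\qquad\|\bs^*-\widehat\bs\|_{L^q(\Omega)}\le c\,\epsilon^\kappa .
\]
For every $M$, the condition on $\Es$ is met by sample sizes polynomial in $\epsilon^{-1}$ and $\log\frac2\zeta$. For $M=c_0$, it holds when
\[
N_d\ge\epsilon^{-3-\beta-2\mu}\log\tfrac2\zeta,\qquad N_b\ge\epsilon^{-3-2\beta-2\mu}\log\tfrac2\zeta,
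\]
and $2\beta$ may be replaced by $\beta$ if $g=0$.
\end{theorem}

\section{Examples and discussions}\label{sec:examples}
Table \ref{tab} lists the exponents of $\epsilon$ in the $L^q$ error bounds. The last column assumes smooth data. Its entry for $p=1.1$ uses $|\bs^*|\in W^{1,q}(\Omega)$, as do the other columns; without this assumption it is $6/11$.

\begin{table}[ht]
\centering
\caption{Convergence exponents for networks of size about $\epsilon^{-3}$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$p$&$q$&\cite[Theorem 3.6]{HLWXZ}, at most&Theorem \ref{thm:general}&Theorem \ref{thm:main}\\
\midrule
$500$&$1.002$&$0.251$&$0.501$&$1.002$\\
$3$&$3/2$&$3/8$&$3/4$&$3/2$\\
$3/2$&$3$&$2/9$&$2/3$&$2$\\
$1.1$&$11$&$2/121$&$2/11$&$30/19$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:general}(i) applies to the networks and sample sizes of \cite{HLWXZ}. To see this, fix $\zeta$, and ignore logarithms and the common factor $\frac1{1-\mu}$ in the exponents. Those networks have depth $L$, width of order $\epsilon^{-3}$ and $B\simeq\epsilon^{-15-9/q}$, so $K\le c\epsilon^{-6}$ even if they are fully connected. By \cite[Lemma A.2]{HLWXZ}, $M_1\le c\epsilon^{-m}$ and $M_2\le c\epsilon^{-2m}$, where $m=18L+9L/q-3$. We therefore require the exponent $2qm+q+6$ for $N_d$, and at most $\max\{qm+q,2m+4\}+6$ for $N_b$. The exponents in \cite{HLWXZ} are larger, being at least $72qL$ and $2m\max\{q,2/q\}+8$, respectively.

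The following example shows that the exponent in Theorem \ref{thm:general}(i) is optimal for every $q$, even for a smooth flux.

\begin{example}
Let $B(x_0,r_1)\Subset\Omega$, and let $0\le\chi\in C_c^\infty((0,r_1))$ equal one on some open interval. Take $u(x)=\int_{|x-x_0|}^\infty\chi^{q-1}$ and $g=0$, so that $\bs^*=\chi(|x-x_0|)\frac{x-x_0}{|x-x_0|}$ and $f=\nabla\cdot\bs^*$.
\end{example}

Here $\phi^*=-\int_{|x-x_0|}^\infty\chi$ is smooth and $\bt^*=0$. Choose two smooth potentials whose curls have $L^q$ norm $\frac12$, one supported in the interior of $\{a=0\}$ and the other in the interior of $\{a=1\}$. For $0<t\le1$, the quantity $\cB(\bs^*+t\nabla\times\bp)$ is comparable to $t^q$ for the first and to $t^2$ for the second. Name them $\bp_-$ and $\bp_+$ so that it is comparable to $t^{q_\pm}$ for $\bp_\pm$. For a small fixed $c_1>0$ and $t=c_1\epsilon^{q_-/q_+}$,
\[
\cB(\bs^*+t\nabla\times\bp_+)<\cB(\bs^*+\epsilon\nabla\times\bp_-).
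\]
Let $\cN_\phi$ consist of one network sufficiently close to $\phi^*$ in $C^2(\Ob)$. Let $\cN_{\bp}$ consist of two networks, sufficiently close to $\epsilon\bp_-$ and to $t\bp_+$. These classes have accuracy $\epsilon$. By Lemma \ref{lem:dist} and the law of large numbers, the DVNN selects the network near $t\bp_+$ with probability tending to one as $N_d,N_b\to\infty$. Its error is at least $\frac14c_1\epsilon^{\min\{q/2,2/q\}}$. Hence any better rate, such as that of Theorem \ref{thm:main}, must use more about the trial classes than their accuracy in $L^q$.

\section{Conclusions}\label{sec:concl}
We have multiplied the known convergence exponent of the DVNN by $\max\{q,2\}$, under weaker hypotheses and with fewer samples. For smooth data, the same solution regularity yields an exponent larger than one for every $p\in(1,\infty)$, and for $p>\frac65$ this needs no assumption on the solution. We do not claim that the exponents \eqref{kappa} are optimal. As in \cite{HLWXZ}, the constants depend on $p$, and the analysis concerns minimizers of the empirical losses rather than the training dynamics.

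\appendix
\section{Proofs of Theorems \ref{thm:general} and \ref{thm:main}}\label{app}
We use the following case of \cite[Proposition 4.8]{GR}.

\begin{lemma}\label{lem:GR}
For every $\alpha>0$ there are $k$ and $c$ with the following property. If $\|w\|_{W^{k,\infty}((-1,1)^3)}\le1$ and $0<\delta<\frac12$, then some network in $\cN(c,c\delta^{-\alpha},c\delta^{-c})$ is within $\delta$ of $w$ in $W^{2,\infty}((-1,1)^3)$.
\end{lemma}

It extends to functions with a variable length scale.

\begin{lemma}\label{lem:net}
Let $\alpha>0$ and $0<\delta<\frac12$, and let $\rho:\Ob\to[\delta,1]$ be $1$-Lipschitz. Let $v\in C^\infty(\Ob)$ satisfy $|D^kv|\le C_k\delta^{-1}\rho^{-k}$ for all $k\ge0$. Then some network in $\cN\big(c,c\delta^{-\alpha}\int_\Omega\rho^{-3},c\delta^{-c}\big)$ is within $\delta$ of $v$ in $C^2(\Ob)$. Here $c$ depends only on $\Omega$, $\alpha$ and the $C_k$.
\end{lemma}
\begin{proof}
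Let $k$ be given by Lemma \ref{lem:GR} for $\alpha/7$, and use the covering of Lemma \ref{lem:cover}. The functions $v_i(y)=\delta(\chi_iv)(x_i+\rho_iy)$ are uniformly bounded in $W^{k,\infty}((\Omega-x_i)/\rho_i)$ and vanish for $|y|\ge\frac12$. The dilated domains have a uniform Lipschitz character. By Stein's extension theorem \cite[Chapter VI]{Stein} and a cutoff, the $v_i$ extend to functions that are supported in the unit ball and uniformly bounded in $W^{k,\infty}(\mathbb R^3)$.

Let tanh and artanh act componentwise. Because of the support condition, $w_i=v_i\circ\operatorname{artanh}$ is uniformly bounded in $W^{k,\infty}((-1,1)^3)$. On $\Ob$,
\[
v(x)=\delta^{-1}\sum_{i=1}^nw_i\Big(\tanh\frac{x-x_i}{\rho_i}\Big).
\]
Replace each $w_i$ by a network of accuracy $c^{-1}\delta^7$ from Lemma \ref{lem:GR}. Since $n\le c\delta^{-3}$ and $\rho_i^{-2}\le\delta^{-2}$, the total error in $C^2(\Ob)$ is at most $\delta/2$. Each summand is a network of bounded depth with at most $c\delta^{-\alpha}$ nonzero parameters. If necessary, we equalize the depths by layers $t\mapsto s^{-1}\tanh(st)$, with $s$ a high power of $\delta$, at a further cost of $\delta/2$. Placing the $n$ networks in parallel proves the lemma.
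\end{proof}

For vector fields we apply this lemma componentwise.

\begin{proof}[Proof of Theorem \ref{thm:general}]
For $q>3$, the flux $\bs^*\in W^{1,q}(\Omega)$ is bounded, so Theorem \ref{thm:decomp} applies for all $q$. Suppose that the trial classes contain $\overline\phi,\overline\bp$ of accuracy $c\epsilon$ in the sense of (i), and put
\[
H_d=\|\Delta\overline\phi-f\|_{L^\infty(\Omega)},\qquad H_b=\sup_{\partial\Omega}\big(|\overline\phi|+|\nabla_t\overline\phi|\big).
\]
The trace theorem and Bernstein's inequality for the two fixed integrands give, with probability at least $1-\zeta$,
\begin{equation}\label{single}
\widehat L_{\rm p}(\widehat\phi)^q\le\widehat L_{\rm p}(\overline\phi)^q\le c\epsilon^q+c\big(H_d^q/N_d+H_b^q/N_b\big)\log\tfrac2\zeta .
\end{equation}
It suffices to show that the right-hand side is at most $c\epsilon^q$ and that $\Es\le c\epsilon^{q_-}$. Indeed, Theorem \ref{thm:decomp} and \eqref{convert} then give $\cD(\widehat\bs-\bs^*)\le c\epsilon^{q_-}$, and hence $\|\widehat\bs-\bs^*\|_{L^q}\le c\epsilon^{q_-/q_+}$. In case (i), both bounds follow from the hypotheses, since $H_d\le cM_2$ and $H_b\le cM_1$.

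In case (ii), extend $\phi^*$ and $\bp^*$ to $\mathbb R^3$, and convolve them with a standard mollifier $\omega_\epsilon$ of radius $\epsilon$. For $v\in W^{1,q}(\mathbb R^3)$ and $0<h\le1$,
\[
\|v*\omega_h-v\|_{L^q}\le ch\|\nabla v\|_{L^q},\qquad\|v*\omega_h-v*\omega_{h/2}\|_{L^\infty}\le ch^{1-3/q}\|\nabla v\|_{L^q}.
\]
Summing the second bound over dyadic scales gives $\|v*\omega_\epsilon\|_{L^\infty}\le c\epsilon^{-\max\{3/q-1,0\}}\log\frac2\epsilon$. For $q>3$, it also gives $\|v*\omega_\epsilon-v\|_{L^\infty}\le c\epsilon^{1-3/q}$. We use these bounds for the derivatives of $\phi^*$ up to order two and of $\bp^*$ up to order one. The $k$th derivatives of the mollified potentials are bounded by $c_k\epsilon^{-3-k}$, so Lemma \ref{lem:net} applies with $\rho\equiv\epsilon$, $\delta=\epsilon^3$ and $\alpha=\mu/3$.

For large $c_0$, we obtain members $\overline\phi,\overline\bp$ of the trial classes with accuracy $c\epsilon$ and with $H_d+H_b\le c\epsilon^{1-3/q}\log\frac2\epsilon$. Hence \eqref{single} is at most $c\epsilon^q$. Finally, $M_2\le cM$, and
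\[
\Lambda(N_d)/N_d\le c\epsilon^{3+\mu}\log\tfrac2\epsilon,\qquad\Lambda(N_b)/N_b\le c\epsilon^{6+\mu}\log\tfrac2\epsilon .
\]
Since $\max\{3/q-1,0\}\le\max\{3-q,0\}\le3-q_-$, we conclude that $\Es\le c\epsilon^{q_-}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For small $\alpha>0$, define $\delta$ by $\delta^{1-\gamma-(q+7)\alpha}=\epsilon^\beta$. Let $\rho$ be the function defined through \eqref{admissible}. Since $\rho/R\ge c^{-1}\delta^{1/2}\ge\delta$, we can apply Lemma \ref{lem:net} to $\bp_\delta$ with the length scale $\rho/R$. By Propositions \ref{prop:count} and \ref{prop:smooth}, the resulting network $\overline\bp$ satisfies
\[
\|\nabla\times\overline\bp\|_{L^\infty}\le c,\qquad\cD(\nabla\times\overline\bp-\bt^*)\le cR^{q+7}\delta^{1-\gamma}=c\,\epsilon^\beta .
\]
It has at most $c\delta^{-\gamma-(q+11)\alpha}$ nonzero parameters. As a power of $\epsilon^{-1}$, this number has an exponent that tends to $\beta\gamma/(1-\gamma)=3$ as $\alpha\to0$. We fix $\alpha$ so that the exponent is at most $3+\mu$.

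Next, Lemma \ref{lem:net} with length scale one gives a network $\overline\phi$ with at most $c\delta^{-\alpha}$ nonzero parameters and $\|\overline\phi-\phi^*\|_{C^2(\Ob)}\le\delta$. For large $c_0$, both networks belong to the trial classes. In particular, $\widehat L_{\rm p}(\widehat\phi)\le\widehat L_{\rm p}(\overline\phi)\le c\delta\le c\epsilon^\beta$ for every sample. Theorem \ref{thm:decomp} now yields $\cD(\widehat\bs-\bs^*)\le c\epsilon^\beta$, and \eqref{convert} gives the $L^q$ bound.

For every $M$ we have $M_2\le(2KB)^{cL}\le\epsilon^{-c}$, so polynomial sample sizes suffice. For $M=c_0$ we have $M_2\le c$. The stated sample sizes then give $\Es\le c\epsilon^{\beta+\mu/2}\log\frac2\epsilon$, which is at most $\epsilon^\beta$ for small $\epsilon$. If $g=0$, the last term of $\Es$ vanishes, and $N_b$ may be chosen like $N_d$.
\end{proof}

\end{document}
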